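\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Vs}{\mathcal V}
\newcommand{\Cs}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Wasserstein Barycenters of Log-Concave Measures Can Shatter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein barycenters are used to fuse distributions from different sources, such as posteriors computed on different subsets of a dataset, because they are expected to preserve the structure of their inputs. For Gaussians, or for two well-conditioned log-concave measures, the barycenter does inherit dimension-free concentration. We show that this fails drastically for three inputs. In every large dimension $d$ there are three smooth, strongly log-concave measures, with condition number bounded by an absolute constant, whose barycenter \emph{shatters}: all but $e^{-\Omega(d)}$ of its mass lies in clusters of mass at most $e^{-\Omega(d)}$ each, at mutual distance $\Omega(\sqrt d)$. With four inputs, each one can be an arbitrarily small perturbation of a Gaussian in the sense of Hessians. Finally, we use these examples to determine how sharp the barycenter functional is for well-conditioned inputs. The worst-case constant of quadratic growth is of order exactly $1/d$ in the distance $W_1$, and is at most exponentially small in $W_2$.
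\end{abstract}

\section{Introduction}

When a dataset is spread over several machines, a convenient way to perform Bayesian inference is to sample from a posterior on each machine and merge the results. The Wasserstein posterior of \citet{wasp} merges them by taking their Wasserstein barycenter \citep{ac}. \citet{staib} made this approach scalable and applied it to logistic regression with subsets that are \emph{not} identically distributed. Their goal was a method of fusion that is consistent and preserves structure. They also left open whether the barycenter functional is \emph{sharp}, meaning that a measure of nearly optimal cost must be close to the barycenter.

A favorable setting for both questions is that of \emph{well-conditioned log-concave} inputs, with densities $e^{-V_j}$ on $\R^d$ satisfying $I\preceq\nabla^2V_j\preceq\kappa I$. Such measures are unimodal, and their Lipschitz functions have fluctuations of order one in every dimension. The Wasserstein posterior raises each of the $J$ subset likelihoods to the power $J$, so the full posterior is proportional to $\exp(-\frac1J\sum_jV_j)$ and belongs to the same class. Does the barycenter share this good behavior?

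It does if the inputs are Gaussian, and it does for two inputs by Caffarelli's contraction theorem. We show that a third input changes the answer. The barycenter can then resemble the solution space of a random constraint satisfaction problem, with exponentially many distant clusters and almost no mass between them. These clusters are created by the aggregation alone.

\paragraph{Contributions.}
\textbf{1.} We construct three well-conditioned log-concave measures, and also four nearly Gaussian measures, whose barycenter shatters (Theorem~\ref{thm:main}). This barycenter has an exponentially large Poincar\'e constant, and it is at distance $\Omega(\sqrt d)$ from every measure in the class of its inputs.
\textbf{2.} We show that for well-conditioned inputs the excess barycenter cost is at least $W_1^2/(64\sqrt\kappa\,d)$, that the order $1/d$ is optimal, and that the corresponding constant for $W_2^2$ can be exponentially small (Theorem~\ref{thm:sharp}).
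\textbf{3.} As our main tool, we show that optimal transport among three log-concave measures can simulate optimal transport between two discrete cubes (Proposition~\ref{prop:three}).

\subsection{Related work}

\paragraph{Structure of barycenters.}
Barycenters of Gaussians are Gaussian \citep{ac} and inherit eigenvalue bounds on the covariances \citep{acgs}. On the line, barycenters preserve log-concavity; see \citet{zm}, who also show that unimodality can fail in higher dimension. Convexity of the support can already be lost with two inputs \citep{sw}. \citet{gmw} give two planar measures that satisfy Poincar\'e inequalities and whose interpolants are disconnected, but these measures live on broken lines and are not log-concave. For entropically penalized barycenters of log-concave measures, \citet{cek} prove Hessian bounds that degenerate with the penalty. To our knowledge, whether barycenters of well-conditioned log-concave measures concentrate was open.

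\paragraph{Sharpness.}
Quadratic growth in $W_2$, also called a variance inequality, underlies statistical and algorithmic guarantees for barycenters \citep{alp,cmrs,cnx}. It is usually assumed, or derived from regularity of the transport maps at the unknown barycenter. Under assumptions on the inputs alone, \citet{cdm} prove growth of order $W_2^6$ with dimension-dependent constants. Our results show that conditioning of the inputs cannot give a variance inequality with even a polynomial dependence on the dimension.

\paragraph{Techniques.}
We borrow several ideas. The term shattering comes from \citet{aco}, and clustering of approximate codewords is a known feature of expander codes \citep{ss,abn}. Combinatorial problems were encoded in barycenters of \emph{discrete} measures by \citet{ab}. Quadratic costs with widely separated weights appear in \citet{cgs}, and conditioning on an event before applying a transport inequality is the method of \citet{marton}. The random masks in Section~\ref{sec:three} are in the spirit of secret sharing.

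\section{Background}

We write $|\cdot|$ for Euclidean and operator norms, and $\|X\|=(\E|X|^2)^{1/2}$ for a random vector $X$. The barycenter $\nu^*$ of absolutely continuous measures $\mu_1,\dots,\mu_J$ on $\R^d$ with finite second moments is the unique minimizer of
\[
F[\nu]=\frac1J\sum_{j=1}^JW_2^2(\mu_j,\nu).
\]
It is the law of $\bar\xi=\frac1J\sum_j\xi_j$, where $\xi=(\xi_1,\dots,\xi_J)$ is a coupling of the $\mu_j$ that minimizes
\begin{equation}\label{eq:mm}
\E\Vs(\xi),\qquad \Vs(\xi)=\frac1J\sum_j|\xi_j-\bar\xi|^2=\frac1J\sum_j|\xi_j|^2-|\bar\xi|^2.
\end{equation}
The two minimum values agree, and $\nu^*$ has a density when the inputs have bounded densities \citep{ac}.

Let $\Ls_\kappa(\R^d)$ be the set of probability measures with density $e^{-V}$, where $V$ is smooth and $I\preceq\nabla^2V\preceq\kappa I$. A measure is \emph{$\eta$-nearly Gaussian} if $\Sigma^{-1}\preceq\nabla^2V\preceq(1+\eta)\Sigma^{-1}$ for some positive definite $\Sigma$. It is \emph{$\alpha$-strongly log-concave} if $V-\alpha|\cdot|^2/2$ is convex, where $V$ may take the value $+\infty$.

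Products and orthogonal projections preserve $\alpha$-strong log-concavity \citep{saumard}. They also preserve the bound $\nabla^2V\preceq\kappa I$, since the potential of a marginal has Hessian $\E[\nabla^2_{xx}V\mid x]-\operatorname{Cov}(\nabla_xV\mid x)$. Hence $\eta$-nearly Gaussian measures are closed under products and surjective linear maps.

We use two transport inequalities. If $\mu$ is $\alpha$-strongly log-concave, it satisfies the Poincar\'e inequality with constant $1/\alpha$ and Talagrand's inequality $W_2^2(\mu',\mu)\le2\KL(\mu'\|\mu)/\alpha$ \citep{bgl}. If $\mu$ is a product of $N$ factors, Marton's inequality gives a coupling of $\mu'$ and $\mu$ whose expected Hamming distance is at most $\sqrt{N\KL(\mu'\|\mu)/2}$ \citep{marton}.

\section{Construction}

We first show that a transport problem with any quadratic cost can be realized as a barycenter problem. We then design log-concave marginals and a quadratic cost under which a linear statistic behaves like the difference of two bits. We do this with four marginals first, and then with three.

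\subsection{Mathematical preliminaries}

Fix log-concave probability densities $P_1,\dots,P_J$ on Euclidean spaces of total dimension $d_0$. We think of $P_j$ as the law of the variables held by party $j$. A coupling $X=(X_1,\dots,X_J)$ of $P_1^{\otimes N},\dots,P_J^{\otimes N}$ is a random vector in $\R^{d_0N}$. It can also be split into \emph{sites} $X^1,\dots,X^N\in\R^{d_0}$, each of which is a coupling of $P_1,\dots,P_J$. A \emph{quadratic cost} is a quadratic form plus a constant.

\begin{proposition}\label{prop:reduce}
Given $P_1,\dots,P_J$ and $\Lambda,\delta>0$, there are $\kappa,c_1,C_1>0$ with the following property. For every $N$ and every quadratic cost $Q$ on $\R^{d_0N}$ whose matrix has norm at most $\Lambda$, there are $\mu_1,\dots,\mu_J\in\Ls_\kappa(\R^{d_0N})$ and a linear map $R$ with $|R|\le C_1$ such that the following holds. If $Y\sim\nu^*$ and $\nu^*(A)\ge e^{-c_1N}$, then some coupling $X$ of the $P_j^{\otimes N}$ satisfies
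\[
\E Q(X)\le\min_{X'}\E Q(X')+\delta N,\qquad
W_2\big(\operatorname{law}(RY\mid Y\in A),\operatorname{law}(X)\big)\le\delta\sqrt N,
\]
where the minimum is over all such couplings. If the $P_j$ are $\eta$-nearly Gaussian, so are the $\mu_j$.
\end{proposition}

Thus every piece of the barycenter that is not exponentially small looks like a nearly optimal coupling for $Q$. The proof is in Appendix~\ref{app:reduce}.

\subsection{Simulating bits}

\begin{definition}[Gadget]
An \emph{$\ep$-gadget} consists of log-concave densities $P_1,\dots,P_J$, a quadratic cost $q$ and a linear form $\ell$ on $\R^{d_0}$ with two properties. Write $z(X)=(\ell(X^1),\dots,\ell(X^N))$.
\begin{enumerate}
\item[(G1)] Under every coupling of the $P_j$, we have $\E\ell=0$ and $\E q\ge\E\dist(\ell,\{-1,0,1\})^2$.
\item[(G2)] For every $N$ and every coupling $(b_1,b_2)$ of two uniform strings in $\{0,1\}^N$, there is a coupling $X$ of the $P_j^{\otimes N}$, defined jointly with $(b_1,b_2)$, such that
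\[
\sum_{i=1}^N\E q(X^i)\le\ep N,\qquad\|z(X)-(b_1-b_2)\|^2\le\ep N.
\]
\end{enumerate}
\end{definition}

The basic mechanism is that two parties who share a variable can make any function of it available as a \emph{linear} statistic. It rests on one inequality. If $S,S',U,U'$ are square-integrable random vectors with $\E[S\mid U]=U$ and $\E[S'\mid U']=0$, then $\E\langle S-S',U\rangle=\|U\|^2-\E\langle S',U-U'\rangle$. Expanding the square gives
\begin{equation}\label{eq:read}
\|S-S'\|^2-\|U\|^2\ \ge\ \|S-S'-U\|^2-2\|S'\|\,\|U-U'\|.
\end{equation}

\begin{lemma}\label{lem:read}
Let $k:\R^n\to\R^n$ be bounded and measurable, and let $\delta,\eta>0$. There are $\eta$-nearly Gaussian laws for $(m,a)$ and $(m',a')$ on $\R^n\times\R^n$, with $m$ and $m'$ standard Gaussian, and a quadratic cost $q_0$ with the following properties. Put $u=a-a'$. Every coupling of the two laws satisfies
\[
\E q_0\ge\|u-k(m)\|^2+\|u-k(m')\|^2,
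\]
and some coupling with $m=m'$, called the \emph{reference coupling}, has $\E q_0\le\delta$.
\end{lemma}

\begin{proof}
Let $\delta'=\delta/11$, and let $Z$ be a standard Gaussian vector independent of $m$. Choose smooth compactly supported functions $\tilde k:\R^n\to\R^n$ and $\chi:\R^n\to\R$ with
\[
\|\tilde k(m)-k(m)\|^2\le\delta',\qquad\E\chi(Z)=1,\qquad\|\tilde k(m)\|^2\Var\chi(Z)\le\delta'.
\]
Define the two laws, and their reference coupling, by
\[
a=\sigma Z+\chi(Z)\tilde k(m),\qquad m'=m,\qquad a'=\sigma Z.
\]
The pair $(m',a')$ is Gaussian. The pair $(m,a/\sigma)$ is the image of a standard Gaussian under $\mathrm{id}+\Psi/\sigma$, where $\Psi$ is a fixed smooth map with compact support. The Hessian of its potential tends uniformly to $I$ as $\sigma\to\infty$, so we can fix $\sigma$ for which it is $\eta$-nearly Gaussian.

Now take any coupling. Let $\lambda$ be the Lipschitz constant of $\tilde k$ and $\Delta=\|m-m'\|$. Since $\E[a\mid m]=\tilde k(m)$ and $\E[a'\mid m']=0$, inequality~\eqref{eq:read} gives
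\begin{align*}
\|u-k(m)\|^2+\|u-k(m')\|^2&\le5\|u-\tilde k(m)\|^2+3\lambda^2\Delta^2+5\delta'\\
&\le5\big(\|u\|^2-\|\tilde k(m)\|^2\big)+10\sigma\sqrt n\,\lambda\Delta+3\lambda^2\Delta^2+5\delta'.
\end{align*}
For a large enough constant $K_0$, the two terms in $\Delta$ sum to at most $K_0\Delta^2+\delta'$. We therefore take $q_0=5(|u|^2-\|\tilde k(m)\|^2)+K_0|m-m'|^2+6\delta'$. In the reference coupling $u=\chi(Z)\tilde k(m)$, so $\E q_0\le11\delta'$.
\end{proof}

\begin{proposition}\label{prop:four}
For all $\ep,\eta>0$ there is an $\ep$-gadget with four $\eta$-nearly Gaussian marginals.
\end{proposition}

\begin{proof}
Use two copies of Lemma~\ref{lem:read}, indexed by $j=1,2$, with $n=1$, $k(m)=1_{m>0}$ and $\delta=\ep/4$. Let $\ell=u_1-u_2$, and let $q$ be twice the sum of the two costs. Every coupling has $\E\ell=0$ and $\E q\ge\|\ell-(k(m_1)-k(m_2))\|^2$, which gives (G1). For (G2), draw copy $j$ at site $i$ from the reference coupling conditioned on $k(m_j)=b_j^i$, independently given $(b_1,b_2)$. Since $b_j$ is uniform, copy $j$ consists of $N$ independent reference couplings. Hence $\E q\le\ep$ at each site, and both bounds follow.
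\end{proof}

\subsection{Three marginals}\label{sec:three}

Above, each bit has an owner and a helper who also knows it. We cannot simply merge the two helpers, because the merged party would know both bits and its marginal would fix their joint law. Instead we encode a bit as the integer part of a nearly uniform $w\in[0,2]$. The helper sees only $w+k$, where $k$ is a large random integer. This reveals the fractional part $\{w\}$ and almost nothing else. It still lets us subtract $\{w\}$ from $w$, which makes the bit a linear statistic.

\begin{proposition}\label{prop:three}
For every $\ep>0$ there is an $\ep$-gadget with three marginals.
\end{proposition}

\begin{proof}
It suffices to build a $32\ep$-gadget for $\ep\le1/10$.

\emph{The marginals.} Let $p(w)\propto e^{-\ep w^2/2}$ be a probability density on $[0,2]$, so that $1/4\le p\le1$ there. For $w\sim p$, choose a smooth $1$-periodic function $f$ with $\|f(w)-\{w\}\|^2\le\ep$. Let $\zeta$ be independent of $w$, with density proportional to $e^{-|\zeta|/\sigma}$, where $\sigma=1+\sup|f''|/\ep$. The pair $(w,s)=(w,f(w)+\zeta)$ is log-concave, because on $[0,2]\times\R$ its potential is, up to a constant, the maximum of the two convex functions $\ep w^2/2\pm(s-f(w))/\sigma$. Set, in this order,
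\[
C_0=3\|\zeta\|\sup|f'|,\quad K=1+\frac{2C_0^2}{\ep},\quad L=\Big\lceil\frac{16K^2}{\ep^2}\Big\rceil,\quad K'=\frac{K^2L^2}{\ep},\quad\delta=\frac{\ep}{K'}.
\]
Let $k=(k_1,k_2)$ map the standard Gaussian on $\R^2$ to the uniform law on $\{0,\dots,L-1\}^2$, and apply Lemma~\ref{lem:read} with this $k$, this $\delta$ and $\eta=1$. The three parties hold
\[
P_1:\ (m,a,w_1,s_1),\qquad P_2:\ (m',a',w_2,s_2),\qquad P_3:\ (g_1,g_2,s_1',s_2').
\]
Under $P_1$ and $P_2$, the pair from Lemma~\ref{lem:read} is independent of $(w_j,s_j)$, which has the law of $(w,s)$. Under $P_3$ all four variables are independent, $g_j$ is uniform on $[0,L]$, and $s_j'$ has the law of $\zeta$. All three laws are log-concave.

\emph{The cost.} Put $x_1=w_1+k_1(m)$ and $x_2=w_2+k_2(m')$. Each is a function of a single party's variables, and they have the same law. The function $G(x)=L\Pr(x_1\le x)$ maps $[0,L+1]$ onto $[0,L]$ with $1/4\le G'\le2$. Thus $\hat x_j=G^{-1}(g_j)$ has the same law as $x_j$. With $(u_1,u_2)=a-a'$ and sums over $j=1,2$, define
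\begin{gather*}
q_1=\sum_j\big(\E[g_j\hat x_j]-g_j(w_j+u_j)\big),\qquad
q_2=\sum_j\big((s_j-s_j')^2-\|f(w_j)\|^2\big),\\
q=4(q_2+Kq_1+K'q_0)+16\ep,\qquad
\ell=(w_1-s_1+s_1')-(w_2-s_2+s_2').
\end{gather*}
The expectations in these formulas are constants determined by the marginals.

\emph{Proof of (G1).} Clearly $\E\ell=0$. For any coupling, write
\[
e^2=\|u-k(m)\|^2+\|u-k(m')\|^2,\quad\Delta^2=\sum_j\|x_j-\hat x_j\|^2,\quad r^2=\sum_j\|s_j-s_j'-f(w_j)\|^2.
\]
Lemma~\ref{lem:read} says that $\E q_0\ge e^2$. If $\Gamma$ is a primitive of $G$, then $\Gamma(x_j)-\Gamma(\hat x_j)-g_j(x_j-\hat x_j)$ lies between $(x_j-\hat x_j)^2/8$ and $(x_j-\hat x_j)^2$. The first two terms have equal expectations. Also $|g_j|\le L$ and $\|w_j+u_j-x_j\|\le e$. Therefore
\begin{equation}\label{eq:q1}
\Delta^2/8-2Le\ \le\ \E q_1\ \le\ \Delta^2+2Le.
\end{equation}
By periodicity $f(w_j)=f(x_j)$, and $s_j'$ is centered and independent of $\hat x_j$. Applying~\eqref{eq:read} with $U=f(w_j)$ and $U'=f(\hat x_j)$ gives $\E q_2\ge r^2-C_0\Delta$. Hence
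\[
\E[q_2+Kq_1+K'q_0]\ge r^2+\Big(\frac{K\Delta^2}8-C_0\Delta\Big)+\big(K'e^2-2KLe\big)
\ge r^2-\frac{2C_0^2}K-\frac{K^2L^2}{K'}\ge r^2-2\ep.
\]
So $\E q\ge4r^2+8\ep$. On the other hand, $\ell-(\lfloor w_1\rfloor-\lfloor w_2\rfloor)$ is a signed sum of the four terms $\{w_j\}-f(w_j)$ and $s_j-s_j'-f(w_j)$. Its mean square is at most $4r^2+8\ep$, which proves (G1).

\emph{Proof of (G2).} All variables are now vectors indexed by the sites, and functions act site by site. Each random choice below uses fresh randomness.

Draw $\phi_1,\phi_2$ with independent entries distributed as $\{w\}$. For $w\sim p$, the probability that $\lfloor w\rfloor=1$ given $\{w\}=\phi$ is
\[
\omega(\phi)=\frac{p(\phi+1)}{p(\phi)+p(\phi+1)}\in\Big[\frac12-\ep,\frac12\Big].
\]
Form $\tilde b_j$ by keeping each entry $b_j^i$ with probability $2\omega(\phi_j^i)$ and otherwise setting it to $0$. Then $w_j=\tilde b_j+\phi_j$ has law $p^{\otimes N}$, and $\|\tilde b_j-b_j\|^2\le\ep N$. Draw $s_1',s_2'$ with independent entries distributed as $\zeta$, and set $s_j=f(w_j)+s_j'$. Draw $(m,a,m',a')$ as $N$ independent reference couplings. Parties 1 and 2 now have the correct laws, and $x_j=w_j+k_j$ with independent uniform masks $k_1,k_2$.

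It remains to define $g_1$ and $g_2$, which must be independent. The pairs $(b_1^i,x_1^i)$ are i.i.d. Given $b_1^i$ and $\phi_1^i$, the integer $\lfloor x_1^i\rfloor$ takes each value in $\{1,\dots,L-1\}$ with probability exactly $1/L$. So, outside an event of probability $1/L$, the bit $b_1^i$ is uniform given $x_1^i$. Since $w_2$ and $x_1$ are conditionally independent given $b_1$, their mutual information satisfies
\[
I(w_2;x_1)\le I(b_1;x_1)\le(N\log2)/L.
\]
Apply Marton's inequality to the law of $w_2$ given $x_1$, and then Jensen's inequality. From $(x_1,w_2)$ and fresh randomness we obtain $\tilde w_2\sim p^{\otimes N}$, \emph{independent of $x_1$}, which differs from $w_2$ in at most $N/\sqrt L$ entries on average. The mask $k_2$ is independent of $(x_1,\tilde w_2)$. Hence
\[
g_1=G(x_1),\qquad g_2=G(\tilde w_2+k_2)
\]
are independent and uniform on $[0,L]^N$. They are also independent of $(s_1',s_2')$, so party 3 has the correct law.

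At each site $\E q_2=0$ and $e^2\le\E q_0\le\delta$. The sum of $\Delta^2$ over the sites is $\|w_2-\tilde w_2\|^2\le4N/\sqrt L$. By~\eqref{eq:q1},
\[
\frac1N\sum_i\E q(X^i)\le4\Big(\frac{4K}{\sqrt L}+2KL\sqrt\delta+K'\delta\Big)+16\ep\le32\ep.
\]
Finally, $z(X)-(b_1-b_2)$ is a signed sum of the four vectors $\tilde b_j-b_j$ and $\phi_j-f(w_j)$, so its mean square is at most $16\ep N$.
\end{proof}

\section{Shattering}

A gadget forces $z$ close to an integer point, and the cost may contain any further quadratic term. We use this freedom to impose the linear constraints of an error-correcting code.

\begin{definition}[Shattering]
A probability measure $\nu$ on $\R^d$ is \emph{$c$-shattered} if there are closed sets $A_1,\dots,A_M$, called clusters, such that
\[
\dist(A_i,A_{i'})\ge c\sqrt d\quad(i\ne i'),\qquad
\nu(A_i)\le e^{-cd},\qquad
\nu\Big(\bigcup_iA_i\Big)\ge1-e^{-cd}.
\]
\end{definition}

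\begin{theorem}\label{thm:main}
There are absolute constants $\kappa,c>0$ such that, for every sufficiently large $d$, some three measures in $\Ls_\kappa(\R^d)$ have a $c$-shattered barycenter.

Moreover, for every $\eta>0$ there are $\kappa,c>0$ such that, for every sufficiently large $d$, some four $\eta$-nearly Gaussian measures in $\Ls_\kappa(\R^d)$ have a $c$-shattered barycenter.
\end{theorem}

\begin{remark}\label{rem:two}
Three is the exact threshold. By \citet{caff}, any $\mu_1\in\Ls_\kappa$ is a $1$-Lipschitz image of a standard Gaussian, and the optimal map from $\mu_1$ to any $\mu_2\in\Ls_\kappa$ is $\sqrt\kappa$-Lipschitz. Their barycenter is therefore a $\sqrt\kappa$-Lipschitz image of a standard Gaussian, and it concentrates. For $J>3$, split $J=J_1+J_2+J_3$ evenly and take $J_j$ copies of $\mu_j$ dilated by $J/(3J_j)$. By the weighted form of~\eqref{eq:mm} the barycenter is unchanged. After a common dilation, the first statement thus holds for all $J\ge3$ with constants independent of $J$.
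\end{remark}

\begin{corollary}[Loss of concentration]
For large $d$, the barycenters in Theorem~\ref{thm:main} have Poincar\'e constant at least $e^{cd}$. They satisfy $W_1(\nu^*,\pi)\ge c\sqrt d/3-1$ for every $1$-strongly log-concave $\pi$, including the full posterior. A Markov chain with steps shorter than $c\sqrt d$, started from its stationary law $\nu^*$, stays in a single cluster for $T$ steps with probability at least $1-(T+1)e^{-cd}$.
\end{corollary}

\begin{proof}
Group the clusters into two sets $A_+,A_-$, each of mass at least $1/3$, and let $h=\min\{\dist(\cdot,A_+),c\sqrt d\}$. Then $\Var_{\nu^*}h\ge c^2d/9$. Also $\int|\nabla h|^2d\nu^*\le e^{-cd}$, since $\nabla h=0$ almost everywhere on $A_+\cup A_-$. The $1$-Lipschitz function $|h-\int h\,d\pi|$ has mean at least $c\sqrt d/3$ under $\nu^*$ and at most $1$ under $\pi$. The last claim is a union bound, because the chain cannot jump between clusters.
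\end{proof}

To prove Theorem~\ref{thm:main} we need a standard expander code.

\begin{lemma}\label{lem:code}
There is $\beta\in(0,1]$ such that, for all large $N$ divisible by $20$, some matrix $H\in\{0,1\}^{N/20\times N}$ has the following properties.
\begin{enumerate}
\item[(i)] $|H|^2\le500$.
\item[(ii)] If $v\in\mathbb Z^N$ has $n\le\beta N$ nonzero entries, then $|Hv|^2\ge n$.
\item[(iii)] Some coupling of two uniform strings in $\{0,1\}^N$ has $Hb_1=Hb_2$ and $\|b_1-b_2\|^2\ge N/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a random bipartite multigraph from the configuration model, with $N$ left vertices of degree $5$ and $N/20$ right vertices of degree $100$. For $n\le N/2$, the probability that some $n$ left vertices have fewer than $3n$ neighbors is at most
\[
\binom Nn\binom{5n}{2n}\Big(\frac{200n}{N}\Big)^{2n}\le\Big(\frac{Cn}N\Big)^n,
\]
with $C$ absolute. For small $\beta$ these bounds sum to less than one over $1\le n\le\beta N$. Fix a graph with no such set, merge parallel edges, and let $H$ be its adjacency matrix. The degree bounds give (i). A set of $n\le\beta N$ left vertices has at least $2\cdot3n-5n=n$ neighbors joined to it by exactly one edge, which gives (ii).

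For (iii), let $b_2$ be a conditionally independent copy of $b_1$ given $Hb_1$, and put $p_i=\Pr(b_1^i=1\mid Hb_1)$. The vector $Hb_1$ takes at most $101^{N/20}\le2^{N/2}$ values, so $b_1$ has at least $N/2$ bits of entropy given $Hb_1$. The binary entropy of $p_i$ is at most $2\sqrt{p_i(1-p_i)}$. Thus $\sum_i\E\sqrt{p_i(1-p_i)}\ge N/4$, and by Cauchy--Schwarz $\|b_1-b_2\|^2=2\sum_i\E[p_i(1-p_i)]\ge N/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\rho=\sqrt\beta/1000$, $\theta=\rho^2/8$ and $\ep=10^{-5}\theta$. Fix an $\ep$-gadget from Proposition~\ref{prop:three}, or from Proposition~\ref{prop:four} for the second statement. Define
\[
\Phi(z)=\dist(z,\{-1,0,1\}^N)^2+|Hz|^2,\qquad\Cs=\{z\in\R^N:\Phi(z)\le\rho^2N\}.
\]
The function $\sqrt\Phi$ is $23$-Lipschitz.

\emph{The set $\Cs$ is clustered.} Take $z,z'\in\Cs$, with nearest points $v,v'\in\{-1,0,1\}^N$. Then $|H(v-v')|\le48\rho\sqrt N$. If $v-v'$ has at most $\beta N$ nonzero entries, Lemma~\ref{lem:code}(ii) gives $|v-v'|\le2|H(v-v')|\le96\rho\sqrt N$. Otherwise $|v-v'|\ge1000\rho\sqrt N$. So either
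\[
|z-z'|\le100\rho\sqrt N\qquad\text{or}\qquad|z-z'|\ge900\rho\sqrt N.
\]
The first alternative is therefore an equivalence relation on the compact set $\Cs$. Its classes $\Cs_1,\dots,\Cs_M$ are closed, have diameter at most $\sqrt N/10$, and are at least $900\rho\sqrt N$ apart.

\emph{Nearly optimal couplings.} Consider the quadratic cost
\[
Q(X)=\sum_{i=1}^Nq(X^i)+|Hz(X)|^2-\theta|z(X)|^2.
\]
The norm of its matrix is bounded independently of $N$. Apply (G2) to the strings from Lemma~\ref{lem:code}(iii). The resulting coupling has $\|Hz\|^2\le500\ep N$ and $\|z\|^2\ge(8^{-1/2}-\sqrt\ep)^2N\ge N/9$. Hence $\min\E Q\le501\ep N-\theta N/9$.

Now let $X$ be any coupling with $\E Q(X)\le\min\E Q+\ep N$, and let $z=z(X)$. By (G1),
\[
0\le\E\Phi(z)\le\theta\|z\|^2-\theta N/9+502\ep N\le\theta\big(\|z\|^2-N/10\big).
\]
Since $|z|^2\le2N+2\Phi(z)$, it follows that $\E\Phi(z)\le4\theta N$. Thus
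\begin{equation}\label{eq:near}
\E\Phi(z)\le\rho^2N/2,\qquad\E z=0,\qquad\|z\|^2\ge N/10.
\end{equation}

\emph{The barycenter.} Apply Proposition~\ref{prop:reduce} with $\delta=\min\{\ep,\rho/(100|\ell|)\}$. Let $Y\sim\nu^*$ and $Z=z(RY)$, and suppose that $\nu^*(A)\ge e^{-c_1N}$. The law of $Z$ given $Y\in A$ is then within $\rho\sqrt N/100$ in $W_2$ of a law satisfying~\eqref{eq:near}. Since $2^{-1/2}+23/100<1$, and since the standard deviation of a law is $1$-Lipschitz for $W_2$,
\begin{equation}\label{eq:cond}
\E[\Phi(Z)\mid Y\in A]<\rho^2N,\qquad\operatorname{tr}\operatorname{Cov}(Z\mid Y\in A)>N/16.
\end{equation}
Let $A_i=\{y:z(Ry)\in\Cs_i\}$. The first inequality in~\eqref{eq:cond} cannot hold for the complement of $\bigcup_iA_i$. The second cannot hold for any $A_i$, because $\Cs_i$ has diameter at most $\sqrt N/10$. Each of these sets therefore has mass less than $e^{-c_1N}$. The clusters are at least $900\rho\sqrt N/(C_1|\ell|)$ apart.

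This proves the theorem when $d=d_0N$ with $N$ a large multiple of $20$. For other $d$, multiply every input by the same standard Gaussian in fewer than $20d_0$ extra coordinates. The barycenter is multiplied by the same Gaussian.
\end{proof}

Informally, the marginals force $z$ to have mean zero, while the cost forces it near a long codeword. No single cluster can do both, so the mass must spread over exponentially many of them.

\section{Sharpness}

Algorithms for barycenters usually control the excess cost $F[\nu]-F[\nu^*]$. For two inputs in $\Ls_\kappa$, the optimal maps to the barycenter are $\sqrt\kappa$-Lipschitz by Remark~\ref{rem:two}. The excess cost is then at least $W_2^2(\nu,\nu^*)/\sqrt\kappa$ \citep{cmrs}. With more inputs we obtain the following.

\begin{theorem}\label{thm:sharp}
Let $\mu_1,\dots,\mu_J\in\Ls_\kappa(\R^d)$.
\begin{enumerate}
\item[(a)] Every $\nu$ with finite second moment satisfies
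\[
F[\nu]-F[\nu^*]\ge\frac{W_1^2(\nu,\nu^*)}{64\sqrt\kappa\,d}.
\]
\item[(b)] There is $C=C(\kappa,c)$ such that, if $\nu^*$ is $c$-shattered and $d\ge C$, then some $\nu$ satisfies
\[
F[\nu]-F[\nu^*]\le C\qquad\text{and}\qquad W_1(\nu,\nu^*)\ge\sqrt d/C.
\]
Moreover, some $\nu'\ne\nu^*$ satisfies $F[\nu']-F[\nu^*]\le Ce^{-cd/12}\,W_2^2(\nu',\nu^*)$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that the order $1/d$ in (a) is optimal for every $J\ge3$ and every sufficiently large fixed $\kappa$. The proof is in Appendix~\ref{app:sharp}. Part (a) bounds the error in a transport map by a duality gap, an established approach \citep{cdm,ruan}; the point here is the dependence on $d$. Part (b) reweights the clusters at random and uses hypercontractivity for small sets, as in \citet{tal}.

\begin{remark}
Let $\nu_n^*$ minimize $F$ over measures on a fixed finite set $S$, as in \citet{staib}, and let $\epsilon_S^2=\int\dist(y,S)^2d\nu^*(y)$. Rounding $\bar\xi$ to $S$ in~\eqref{eq:mm} gives $F[\nu_n^*]-F[\nu^*]\le\epsilon_S^2$. By (a), $W_1(\nu_n^*,\nu^*)\le8\kappa^{1/4}\sqrt d\,\epsilon_S$.
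\end{remark}

\section{Conclusion and Future Directions}

Smoothness and strong log-concavity of the inputs do not guarantee that a Wasserstein barycenter concentrates, or that its functional has a usable constant of quadratic growth in $W_2$. Both hold for two inputs and fail exponentially for three. High-dimensional guarantees for barycentric fusion that rely on either property therefore need further assumptions.

Our examples are worst cases, and we have not tried to optimize the large constant $\kappa$. The four nearly Gaussian inputs have different covariances, as heterogeneous subset posteriors would. We do not know whether shattering can occur when $\kappa$ is arbitrarily close to one, or with three nearly Gaussian inputs. It would also be valuable to learn whether it occurs for regression posteriors with random data.

\appendix

\section{Quadratic Costs as Barycenter Problems}\label{app:reduce}

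\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Constants $C$ depend only on $P_1,\dots,P_J$ and $\Lambda$. We may assume that $Q(x)=x^T\mathsf Qx$ with $\mathsf Q$ symmetric. Let $B=(I-\mathsf Q/(2\Lambda))^{1/2}$, so that $|B|,|B^{-1}|\le\sqrt2$. Split $B$ into column blocks $B_1,\dots,B_J$, one for each party. By~\eqref{eq:mm},
\begin{equation}\label{eq:gram}
\Vs(B_1x_1,\dots,B_Jx_J)=\frac1J\sum_j|B_jx_j|^2-\frac{|x|^2}{J^2}+\frac{Q(x)}{2\Lambda J^2}.
\end{equation}
The expectations of the first two terms on the right depend only on the marginals.

Fix a small $\tau\in(0,1)$. Choose strongly log-concave $P_j'$ with $W_2(P_j,P_j')\le\tau$. We take $P_j'=P_j$ if $P_j$ is already strongly log-concave, and otherwise $P_j'\propto e^{-t|x|^2}P_j$ for small $t>0$. Let $\mu_j$ be the law of $B_jX_j'+\tau Z$, where $X_j'\sim(P_j')^{\otimes N}$ and $Z$ is an independent standard Gaussian in $\R^{d_0N}$.

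The vector $B_jX_j'+\tau Z$ is the image of $(X_j',Z)$ under a surjective linear map of norm at most $2$. So $\mu_j$ is $\alpha$-strongly log-concave for some $\alpha>0$ independent of $N$ and $Q$, and it is $\eta$-nearly Gaussian if $P_j$ is. As a Gaussian convolution, it has a smooth potential with Hessian at most $\tau^{-2}I$. Dilating all the $\mu_j$ by $\sqrt\alpha$ puts them in $\Ls_\kappa$ with $\kappa=1/(\alpha\tau^2)$. This dilation can be absorbed into $R$, so we work with the undilated measures.

Let $\xi$ be an optimal coupling in~\eqref{eq:mm}, let $Y=\bar\xi$, and set $c_1=\alpha\tau^2/2$. Suppose that $\nu^*(A)\ge e^{-c_1N}$. Let $\xi^A$ have the law of $\xi$ given $Y\in A$, with marginals $\mu_j^A$. Then $\xi^A$ is optimal for these marginals, since otherwise replacing that part of the law of $\xi$ would lower its cost. Also $\mu_j^A\le e^{c_1N}\mu_j$, so Talagrand's inequality gives $W_2(\mu_j^A,\mu_j)\le\tau\sqrt N$. Therefore
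\[
W_2\big(\mu_j^A,(B_j)_\#P_j^{\otimes N}\big)\le\omega:=C\tau\sqrt N.
\]

By gluing, there is a coupling $X$ of the $P_j^{\otimes N}$ with $\|\xi_j^A-B_jX_j\|\le\omega$ for all $j$. Similarly, if $X^*$ is an optimal coupling for $Q$, there is a coupling $\xi'$ of the $\mu_j^A$ with $\|\xi_j'-B_jX_j^*\|\le\omega$. The map $\xi\mapsto\sqrt{\E\Vs(\xi)}$ is a seminorm bounded by $\max_j\|\xi_j\|$. Hence
\[
\sqrt{\E\Vs((B_jX_j)_j)}\le\sqrt{\E\Vs(\xi^A)}+\omega\le\sqrt{\E\Vs(\xi')}+\omega\le\sqrt{\E\Vs((B_jX_j^*)_j)}+2\omega.
\]
The last expectation is at most $CN$. Squaring and using~\eqref{eq:gram}, we get $\E Q(X)\le\E Q(X^*)+C\tau N$. With $R=JB^{-1}$ we also have $\|R\bar\xi^A-X\|\le C\tau\sqrt N$. It remains to choose $\tau$ so that $C\tau\le\delta$.
\end{proof}

\section{Sharpness Bounds}\label{app:sharp}

Centering the inputs, and translating $\nu$ and $\nu^*$ by minus the average of the input means, changes none of the quantities in Theorem~\ref{thm:sharp}. So we assume that the inputs are centered. Then $F[\nu^*]\le F[\delta_0]\le d$. The $\mu_j$ have second moments at most $d$ and fourth moments $O(d^2)$, and by~\eqref{eq:mm} so does $\nu^*$.

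By \citet[Proposition 3.8]{ac}, there are convex functions $\varphi_j$ such that $T_j=\nabla\varphi_j$ pushes $\mu_j$ to $\nu^*$ and $\frac1J\sum_j\varphi_j^*(y)\le|y|^2/2$ for all $y$, with equality $\nu^*$-almost everywhere. In particular, each conjugate $\varphi_j^*$ has at most quadratic growth, and $\varphi_j\in L^1(\mu_j)$. Let
\[
D_j(x,y)=\varphi_j(x)+\varphi_j^*(y)-\langle x,y\rangle\ge0.
\]
Expanding $|x-y|^2$ gives
\begin{equation}\label{eq:gap}
F[\nu]-F[\nu^*]\ge\frac2J\sum_j\ \inf_{X\sim\mu_j,\,Y\sim\nu}\E D_j(X,Y),
\end{equation}
with equality when $\nu\ll\nu^*$.

\begin{lemma}\label{lem:gap}
Let $X\sim\mu_j$, let $Y$ be square-integrable, and put $\xi=Y-T_j(X)$. Then
\[
(\E|\xi|)^2\le8\pi\sqrt{\kappa d}\,\big(\sqrt d+\|\xi\|\big)\,\E D_j(X,Y).
\]
\end{lemma}

\begin{proof}
We drop the index $j$. Young's inequality at $(X+v,Y)$ gives, for every $v$,
\[
\langle v,\xi\rangle_+\le D(X,Y)+\big[\varphi(X+v)-\varphi(X)-\langle T(X),v\rangle\big].
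\]
We may take the positive part because both terms on the right are nonnegative. Let $Z$ be an independent standard Gaussian, let $r>0$, and choose $v=\E[X\mid X+rZ]-X$. Integration by parts gives $v=rZ-r^2U$, where $U=\E[\nabla V(X)\mid X+rZ]$. It also gives $\|U\|^2\le\|\nabla V(X)\|^2=\E\operatorname{tr}\nabla^2V(X)\le\kappa d$.

By Jensen's inequality, $\E\varphi(X+v)\le\E\varphi(X)$. The bracket therefore has expectation at most $r^2\E\langle T(X),U\rangle\le r^2\sqrt d\sqrt{\kappa d}$. Since $\E\langle Z,\xi\rangle_+=\E|\xi|/\sqrt{2\pi}$, we obtain
\[
\E D(X,Y)\ge\frac{r\,\E|\xi|}{\sqrt{2\pi}}-r^2\sqrt{\kappa d}\,\big(\sqrt d+\|\xi\|\big).
\]
Optimizing over $r$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
If $F[\nu]>4d$, then $W_2(\nu,\nu^*)\le\sqrt{F[\nu]}+\sqrt{F[\nu^*]}\le\frac32\sqrt{F[\nu]}$ and $F[\nu]-F[\nu^*]\ge\frac34F[\nu]$, which suffices. Otherwise $Y\sim\nu$ has $\|Y\|\le3\sqrt d$, so $\|\xi\|\le4\sqrt d$ in Lemma~\ref{lem:gap}. Since $\E|\xi|\ge W_1(\nu,\nu^*)$, inequality~\eqref{eq:gap} gives the claim with the constant $20\pi<64$.
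\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Constants now depend only on $\kappa$ and $c$. Let $p_i=\nu^*(A_i)$, let $\sigma_i$ be independent uniform signs, and put $h=\sum_i\sigma_i(1_{A_i}-p_i)$, so that $|h|\le2$. For $0<t\le1/2$ define the probability measures
\[
\nu_t=(1+th)\,\nu^*,\qquad\mu_{j,t}=(1+t\,h\circ T_j)\,\mu_j.
\]
The map $T_j$ pushes $\mu_{j,t}$ to $\nu_t$.

\emph{The inputs barely move.} Let $(\mathsf P_s)$ be the semigroup generated by $\Delta-\nabla V_j\cdot\nabla$. The inequality $W_2(\mu,\mu')\le2\|\mu-\mu'\|_{\dot H^{-1}(\mu)}$ of \citet{peyre} reads
\[
W_2^2(\mu_j,\mu_{j,t})\le8t^2\int_0^\infty\Var_{\mu_j}\big(\mathsf P_s(h\circ T_j)\big)\,ds.
\]
The average of the integrand over the signs is $\sum_i\Var_{\mu_j}(\mathsf P_s1_{S_i})$, where $S_i=T_j^{-1}(A_i)$ has $\mu_j$-measure $p_i\le e^{-cd}$. Hypercontractivity states that $\mathsf P_s$ is a contraction from $L^{1+e^{-2s}}(\mu_j)$ to $L^2(\mu_j)$ \citep{bgl}. For $s\le1$ it bounds the $i$th term by $p_i^{1+\tanh s}\le p_ie^{-cds/2}$. For $s\ge1$, the Poincar\'e inequality then bounds that term by $p_ie^{-cd/2}e^{-2(s-1)}$. Summing and integrating gives
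\[
\E_\sigma W_2^2(\mu_j,\mu_{j,t})\le C/d.
\]
Since $\E_\sigma h=0$, the map $T_j$ also shows that $\E_\sigma W_2^2(\mu_{j,t},\nu_t)\le W_2^2(\mu_j,\nu^*)$. By the triangle inequality,
\[
\E_\sigma F[\nu_{1/2}]\le\big(\sqrt{F[\nu^*]}+C/\sqrt d\big)^2\le F[\nu^*]+C.
\]
Moreover $\E_\sigma(\sum_i\sigma_ip_i)^2\le e^{-cd}$. By Markov's inequality we can fix signs for which $F[\nu_{1/2}]-F[\nu^*]\le C$ and $|\sum_i\sigma_ip_i|\le1/10$.

\emph{The reweighted measure is far away.} Let $A_\pm$ be the union of the clusters with sign $\pm1$. For large $d$ we have $\nu^*(A_+)\ge2/5$, and $h\ge9/10$ on $A_+$. So $\nu_t(A_+)\ge\nu^*(A_+)+t/3$, and every coupling of $\nu_t$ and $\nu^*$ gives mass at least $t/3-e^{-cd}$ to $A_+\times A_-$. Hence
\begin{equation}\label{eq:far}
W_1(\nu_t,\nu^*)\ge c\sqrt d\,(t/3-e^{-cd}),\qquad W_2^2(\nu_t,\nu^*)\ge c^2d\,(t/3-e^{-cd}).
\end{equation}
Taking $\nu=\nu_{1/2}$ proves the first claim.

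\emph{Quadratic growth in $W_2$.} Take $t=e^{-cd/2}$. Since $\KL(\mu_{j,t}\|\mu_j)\le4t^2$, there are $X\sim\mu_j$ and $X'\sim\mu_{j,t}$ with $\|X-X'\|\le Ct$. Let $Y=T_j(X')\sim\nu_t$ and $\xi=Y-T_j(X)$, so that $\E|\xi|^4\le Cd^2$. By convexity of $\varphi_j$,
\[
\E D_j(X,Y)\le\E\langle\xi,X'-X\rangle\le Ct\|\xi\|.
\]
As $\|\xi\|\le C\sqrt d$, Lemma~\ref{lem:gap} gives $(\E|\xi|)^2\le Ctd^{3/2}$. By H\"older's inequality,
\[
\|\xi\|\le(\E|\xi|)^{1/3}(\E|\xi|^4)^{1/6}\le Ct^{1/6}d.
\]
Equality holds in~\eqref{eq:gap} for $\nu_t$, so $F[\nu_t]-F[\nu^*]\le Ct^{7/6}d$. For large $d$, \eqref{eq:far} gives $W_2^2(\nu_t,\nu^*)\ge c^2dt/4$. The ratio of the two is at most $Ct^{1/6}=Ce^{-cd/12}$, so we can take $\nu'=\nu_t$.
\end{proof}

\end{document}
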